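\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\red}{\mathit{red}}
\newcommand{\abstr}{\mathit{abstr}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\PosSLP}{\textup{\textsc{PosSLP}}}
\allowdisplaybreaks

\begin{document}

\title{Exact Path Abstraction over Overlapping Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Path abstraction simplifies a Markov reward model one set of states at a time.
By monotonic absorption, the sets can be chosen freely without affecting the final result.
We ask what this freedom costs when the intermediate models are computed exactly, for models with rational data that reach a goal almost surely.
Nested or disjoint sets keep all numbers of polynomial size.
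We show that overlapping sets do not: for a fixed model, a sequence that keeps covering all pairs of non-goal states either solves the model or produces denominators whose length is exponential in the number of rounds.
On complete chains, uniformly random pairs produce exponentially long denominators within polynomially many steps, with high probability.
We then prove that, given a model and a sequence of sets, deciding whether a path of the abstracted model is a counterexample is \PosSLP-complete.
This holds for probabilities and for expected rewards, even if every set has two elements and every reward is $0$ or $1$.
In contrast, probabilities and non-negative rewards of the abstracted model can be approximated to any relative precision in polynomial time.
\end{abstract}

\section{Introduction}

Probabilistic model checking computes quantities such as the probability that a Markov chain reaches a goal, or the reward that it is expected to collect on the way.
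For a finite \emph{Markov reward model} (MRM) with rational data, both are solutions of linear equation systems.
They can be computed exactly in polynomial time because the intermediate numbers of Gaussian elimination are quotients of minors of the input, and therefore short~\cite{Edm67}.

When a computed value violates a bound, the user needs an explanation.
\emph{Path abstraction}, due to \'{A}brah\'{a}m et al.~\cite{AJWKB10}, provides one by replacing the paths through a set of states with direct transitions.
After some such steps, a single path may carry enough probability to be a counterexample on its own.
The original method takes its sets from a recursive decomposition into strongly connected components, so any two of them are nested or disjoint.

Hartmanns and Modderman~\cite{HM25} removed this restriction.
They proved that path abstraction is \emph{monotonically absorbing}, which makes every sequence of sets of non-goal states admissible, and proposed to follow a freely chosen sequence until some path exceeds the threshold.
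They later extended the method to MRMs, suggested exact solvers for the small equation systems that arise~\cite{HM26a}, and mechanised the correctness proofs~\cite{HM26b}.
Each step takes time polynomial in the size of the \emph{current} model.
These works do not ask how large that model's numbers become, or how hard it is to test its paths against the threshold.

\paragraph{Contributions.}
We answer both questions for rational MRMs that reach a goal almost surely.
In Sect.~\ref{sec:growth}, we give a seven-state model in which $100$ abstractions over pairs of states create a denominator of more than $5\cdot10^{10}$ bits.
Such growth does not need a contrived sequence.
If every pair of non-goal states is covered in each of $j$ rounds, then a fixed model is either solved or contains a denominator of $\Omega(2^j)$ bits (Theorem~\ref{thm:sweeps}).
On complete chains with an even number $n\geqslant4$ of non-goal states, the round-robin order of pairs stays in the second case forever.
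Random pairs are likely to leave a complete chain unsolved for $2^{\Omega(\sqrt n)}$ steps (Theorem~\ref{thm:unsolved}).

Long fractions leave open whether a better representation would allow efficient exact tests.
Our main result, Theorem~\ref{thm:main}, is that checking a counterexample path is \PosSLP-complete when the sequence of sets is part of the input.
It is thus exactly as hard as finding the sign of an integer given by an arithmetic circuit, for which no polynomial-time algorithm is known.
The model in the reduction depends only on the size of the circuit: the choice of sets does all the computing.
Approximation, on the other hand, remains easy (Proposition~\ref{prop:approx}).

Exponentially long numbers are known to arise in a variant of Gaussian elimination over the integers~\cite{FH97}.
The doubling in Theorem~\ref{thm:sweeps} resembles the quadratic convergence of cyclic Jacobi methods~\cite{Wil62} and of logarithmic reduction~\cite{LR93}.
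In verification, \PosSLP-hardness is known for recursive Markov chains~\cite{EY09}, for cost bounds written in binary~\cite{HK15}, and for concurrent stochastic games~\cite{AC26}.
There, the model checking problem itself is hard.
Here it is solvable in polynomial time, and only the intermediate models are hard to evaluate.
Our reduction borrows two standard devices: splitting a circuit into two monotone ones~\cite{EY09}, and computing with second-order terms at a doubly exponentially small scale~\cite{MS21}.

\section{Background}
\label{sec:background}

We recall path abstraction from~\cite{HM25,HM26a}, describe its effect on words, and define \PosSLP.

\subsection{Markov Reward Models and Path Abstraction}

An \textbf{MRM} $\M=(S,s_0,\P,R)$ has a finite set $S$ of states, an initial state $s_0$, and a probability $\P(st)$ and a reward $R(st)$ for all $s,t\in S$.
A \emph{transition} is a word $st$ with $\P(st)>0$.
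Along a longer word, probabilities multiply and rewards add.
Words of probability zero have reward zero.
We write $W(st)=\P(st)R(st)$, and we call the values on the transitions leaving $s$ the \emph{row} of $s$.

The \emph{goal states} form the set $G=\set{s\colon\P(ss)=1}$, and $K=S\setminus G$ contains $s_0$.
\textbf{Throughout}, probabilities and rewards are rational and written in binary, the probabilities in each row sum to $1$, every state is reachable from $s_0$, and $G$ is reachable from every state.

\begin{definition}
Let $A\subseteq K$.
A state of $A$ is an \textbf{input state} if it is $s_0$ or has a predecessor outside $A$.
The \textbf{path abstraction} $\abstr(A,\M)$ removes the other states of $A$ and keeps the rows of the states outside $A$.
An input state $s$ gets no transitions into $A$, and for $t\notin A$ it gets
\[
 \P'(st)=\sum_{y\in sA^*t}\P(y),\qquad W'(st)=\sum_{y\in sA^*t}\P(y)R(y).
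\]
The reward of a new transition is $R'(st)=W'(st)/\P'(st)$.
\end{definition}
In~\cite{HM26a}, removed states are kept as isolated states.
We equivalently ignore them when they occur in later sets.
Path abstraction preserves our standing assumptions.
We use the \textbf{monotonic absorption} theorem of~\cite{HM26a}: for $A\subseteq B\subseteq K$,
\[
 \abstr(B,\abstr(A,\M))=\abstr(B,\M).
\]

\subsection{Schedules and Runs}

A \textbf{schedule} is a finite sequence $\sigma=(A_1,\ldots,A_t)$ of subsets of $K$.
Abstracting over them in this order gives an MRM $\M_\sigma$, with functions $\P_\sigma$, $R_\sigma$ and $W_\sigma$.
A \emph{pair} is a set of two states.
We say that $\sigma$ \textbf{solves} $\M$ if $\M_\sigma$ has no transition between states of $K$.
By monotonic absorption, $\M_\sigma$ then equals $\abstr(K,\M)$, which displays the reachability probabilities and expected rewards of $\M$.

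\begin{remark}
\label{rem:laminar}
Suppose that any two sets of $\sigma$ are nested or disjoint.
Abstractions over disjoint sets rewrite different rows and leave each other's input states unchanged, so they commute.
A subset of $B$ is absorbed if it comes before $B$, and has no effect if it comes after $B$.
Hence only the maximal sets of $\sigma$ matter.
Each row of $\M_\sigma$ then comes from at most one abstraction of $\M$ itself, and can be computed in polynomial time~\cite{Edm67,HM26a}.
\end{remark}

The \textbf{reduction operator} $\red(A)$ deletes from a word every letter in $A$ that directly follows a letter in $A$.
Let $\red_\sigma=\red(A_t)\circ\cdots\circ\red(A_1)$.
An occurrence of a letter \emph{survives} $\sigma$ if $\red_\sigma$ does not delete it.
Whether it survives depends only on the prefix that ends with it.
The \textbf{run} from $u\in K$ is the random word in $K^+G$ obtained by following the chain from $u$ until it enters $G$.
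The next lemma restates the free monoid view of~\cite{HM25} in terms of runs.

\begin{lemma}
\label{lem:runs}
Let $\omega$ be the run of $\M$ from a state $u$ that $\sigma$ does not remove.
Then $\red_\sigma(\omega)$ is distributed as the run of $\M_\sigma$ from $u$.
In particular, $\P_\sigma(uv)$ is the probability that the second surviving letter of $\omega$ is $v$.
\end{lemma}
\begin{proof}
By induction, it suffices to treat one set $A$.
Let $y\in uK^*G$ have no two consecutive letters in $A$.
Its preimages under $\red(A)$ arise by inserting a word of $A^*$ after each letter in $A$.
Their total probability is a product with one factor for each two consecutive letters $st$ of $y$.
The factor is $\P(st)$ if $s\notin A$, and $\sum_{x\in sA^*t}\P(x)$ if $s\in A$.
If $y$ contains a removed state, then the factor leading into that state is zero.
Otherwise the product is $\P'(y)$.
\qed
\end{proof}

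\subsection{Straight-Line Programs}

A \textbf{straight-line program} of length $\ell$ defines integers $a_0=1,a_1,\ldots,a_\ell$, where each $a_j$ with $j>0$ is the sum, difference or product of two earlier values.
The problem $\PosSLP$ asks whether $a_\ell>0$.
Allender et al.~\cite{ABKM09} introduced it, placed it in the counting hierarchy, and showed that an oracle for it decides the square-root-sum problem in polynomial time.
A problem is \emph{\PosSLP-complete} if it is equivalent to $\PosSLP$ under polynomial-time many-one reductions.

\section{Growth of Numbers}
\label{sec:growth}

We first study one family of models, which we reuse in Sect.~\ref{sec:complexity}.
Then we turn to arbitrary models.

\subsection{A Small Example}

Fix $N\geqslant1$.
For $\gamma$ in the group $\mathbb{Z}_2^2$, let $V_\gamma=\set{\gamma}\times\set{1,\ldots,N}$.
The union $C$ of these four sets is the \emph{core}.
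We add three states $s_0$, $z$ and $g$.
The state $s_0$ moves uniformly into $C$, the state $z$ moves to $g$, and $g$ is the goal.

Let $\alpha,\beta\in\mathbb{Z}_2^2$ be distinct and non-zero.
The model has \textbf{shape} $(\alpha,\beta,x,y)$ if every state of $V_\gamma$ moves to each state of $V_{\gamma+\alpha}$ with probability $x/N$, to each state of $V_{\gamma+\beta}$ with probability $y/N$, and otherwise to $z$.
A \textbf{stage} abstracts such a model over the two sets of the form $V_\gamma\cup V_{\gamma+\alpha}$.
Fix $\alpha_0$ and $\beta_0$, and let $\M^N$ be the model of shape $(\alpha_0,\beta_0,\frac14,\frac14)$ with zero rewards.
Let $F_0=0,F_1=1,\ldots$ be the Fibonacci numbers.

\begin{lemma}
\label{lem:stages}
After $k$ stages, $\M^N$ has a shape $(\alpha_k,\beta_k,x_k,y_k)$ with
\[
 0<x_k\leqslant3^{-F_{k+1}}\qquad\text{and}\qquad 0<y_k\leqslant3^{-F_k}x_k.
\]
If $3$ divides $k$, then $\alpha_k=\alpha_0$.
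\end{lemma}
\begin{proof}
All core states are successors of $s_0$, so none is removed.
A path from $V_\gamma$ to the other half of the core takes some number $m$ of $\alpha$-steps and then one $\beta$-step.
This has probability $x^my$, and the endpoint is uniform in $V_{\gamma+m\alpha+\beta}$.
Summing over even and odd $m$ shows that a stage maps
\[
 (\alpha,\beta,x,y)\quad\text{to}\quad\Big(\beta,\ \alpha+\beta,\ \frac{y}{1-x^2},\ \frac{xy}{1-x^2}\Big).
\]
The map on $(\alpha,\beta)$ has order $3$.

Let $c_0=0$, $c_1=1$ and $c_{j+1}=4c_j-c_{j-1}$.
Then $c_j=\sinh(j\theta)/\sinh\theta$ with $\cosh\theta=2$, and so $c_{a+b}^2-c_b^2=c_ac_{a+2b}$.
Thus a stage maps $(x,y)=(c_b,c_a)/c_{a+b}$ to $(c_{a+b},c_b)/c_{a+2b}$.
Starting from $a=b=1$, we obtain
\[
 x_k=c_{F_{k+2}}/c_{F_{k+3}},\qquad y_k=c_{F_{k+1}}/c_{F_{k+3}}.
\]
The bounds follow from $c_{j+1}\geqslant3c_j$.
\qed
\end{proof}

\begin{example}
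The model $\M^1$ has seven states, and a stage consists of two pairs.
The first values of $y_k$ are $\frac14$, $\frac1{15}$, $\frac4{209}$ and $\frac{15}{10864}$.
After $100$ abstractions we have $0<y_{50}\leqslant3^{-F_{52}}$, where $F_{52}>3.2\cdot10^{10}$.
The denominator of $y_{50}$ therefore has more than $5\cdot10^{10}$ bits.
\end{example}

\subsection{Sweeps}

A \textbf{sweep} is a schedule in which any two states of $K$, distinct or not, lie together in some set.
The idea of the next proof is that a sweep halves every word over $K$, whatever the order of its sets.

\begin{theorem}
\label{thm:sweeps}
Let $n=|K|$, let $p$ be the least positive transition probability of $\M$, and let $\sigma$ be a concatenation of $j$ sweeps.
Then every remaining $u\in K$ satisfies
\begin{equation}
\label{eq:sweeps}
 \sum_{v\in K}\P_\sigma(uv)\leqslant(1-p^n)^{\lfloor2^j/n\rfloor}.
\end{equation}
Hence either $\sigma$ solves $\M$, or some transition probability of $\M_\sigma$ has a denominator of at least $p^n\lfloor2^j/n\rfloor$ bits.
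If every state of $K$ moves directly to $G$ with probability at least $\varepsilon$, then these bounds can be replaced by $(1-\varepsilon)^{2^j}$ and $\varepsilon2^j$.
\end{theorem}
\begin{proof}
Two adjacent letters from $K$ cannot both survive a sweep: they would still be adjacent when a set containing both is applied, and that set deletes the second.
So a sweep leaves at most $\lceil m/2\rceil$ letters of a word in $K^m$, and $j$ sweeps leave at most $\lceil m/2^j\rceil$.
By Lemma~\ref{lem:runs}, the left-hand side of~\eqref{eq:sweeps} is therefore at most the probability that the first $2^j$ steps from $u$ stay in $K$.
From any state, $G$ is reached within $n$ steps with probability at least $p^n$.
This gives~\eqref{eq:sweeps}, and the variant with $\varepsilon$ follows in the same way.
Finally, a positive rational that is at most $(1-q)^m\leqslant2^{-qm}$ has a denominator of at least $qm$ bits.
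\qed
\end{proof}

\subsection{Round-Robin and Random Schedules}

Call $\M$ \textbf{complete} if $\P(uv)>0$ for all distinct $u,v\in K$.
On such models, two natural schedules lead to the second case of Theorem~\ref{thm:sweeps}.

\begin{theorem}
\label{thm:unsolved}
Let $\M$ be complete, with $n=|K|\geqslant4$.
\begin{enumerate}
\item Let $\sigma$ list the pairs of a sequence of perfect matchings of $K$, where consecutive matchings share no pair. Then $\sigma$ does not solve $\M$.
\item A schedule of $t\geqslant1$ independent, uniformly random pairs solves $\M$ with probability at most $10nt\cdot2^{-\lfloor\sqrt n/3\rfloor}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the current model, let $Z(u)$ consist of $u$ and the states of $K$ that are not successors of $u$.
Initially $Z(u)=\set{u}$.
As long as no state is removed, abstracting over $\set{u,v}$ leaves $Z(u)$ unchanged if $v\in Z(u)$, and otherwise replaces it by
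\begin{equation}
\label{eq:Z}
 (Z(u)\cap Z(v))\cup\set{u,v}.
\end{equation}
The same holds with $u$ and $v$ exchanged, and no other set changes.

\emph{Part 1.}
We claim that after each matching, no state has been removed and $Z(u)$ consists of $u$ and its partner.
When a pair $\set{u,v}$ of the next matching is applied, $Z(u)$ and $Z(v)$ are disjoint, so both become $\set{u,v}$.
At that moment, every state of $K$ other than $u$, $v$ and the previous partner of $u$ is a predecessor of $u$.
As $n\geqslant4$, the state $u$ is an input state, and likewise $v$.
This proves the claim, and with it Part~1.

\emph{Part 2.}
Let $r=\lfloor\sqrt n/3\rfloor$.
The bound is trivial for $r=0$, so let $r\geqslant1$.
Put $U(w)=\set{u\colon w\in Z(u)}$, and call the model \emph{dense} if the $2n$ sets $Z(u)$ and $U(w)$ all have size at most $r$.
A dense model is not solved.
Each of its states in $K$ has at least $n-r\geqslant2$ predecessors other than itself, so the next pair removes no state.
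By~\eqref{eq:Z}, each of the $2n$ sizes grows by at most one in a step.
We show that, in a dense model, a size of at least $4$ is at least twice as likely to fall as to grow.

Consider $Z(u)$.
It changes only under pairs $\set{u,v}$.
If $v$ lies outside $\bigcup_{w\in Z(u)}U(w)$, then $Z(u)$ and $Z(v)$ are disjoint, and $Z(u)$ shrinks to $\set{u,v}$.
This covers at least $n-r^2\geqslant8r^2$ pairs, and leaves at most $r^2$ that can increase its size.

Consider $U(w)$.
It can grow only under the $n-1$ pairs that contain $w$.
It shrinks under every pair $\set{u,v}$ with $u\in U(w)\setminus\set{w}$ and $v\notin U(w)\cup Z(u)$.
There are at least $3(n-2r)\geqslant2(n-1)$ such pairs.

Thus, for each of the sizes $Y$, the expected change of $2^Y$ is at most $0$ if $Y\geqslant4$, and at most $8$ otherwise.
Let $\Phi$ be the sum of the $2n$ values $2^Y$, frozen when the model first ceases to be dense.
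After $t$ steps, its expectation is at most $4n+16nt\leqslant20nt$.
If density has been lost, then $\Phi\geqslant2^{r+1}$.
Markov's inequality gives the result.
\qed
\end{proof}

\begin{example}
Let each of $n$ non-goal states move to each of the others, and to the goal, with probability $1/n$.
For even $n\geqslant4$, a round-robin tournament splits the pairs into $n-1$ perfect matchings, which form a sweep.
After $j$ repetitions of it, some denominator has at least $2^j/n$ bits.

For random pairs, take $n$ blocks of $\lceil2n^2\ln n\rceil$ steps.
A block misses a given pair with probability at most $n^{-4}$, so all blocks are sweeps with probability at least $1-1/n$.
By Theorems~\ref{thm:sweeps} and~\ref{thm:unsolved}, these $O(n^3\log n)$ steps produce a denominator of at least $2^n/n$ bits with probability $1-o(1)$.
\end{example}

\section{Complexity of Counterexample Checking}
\label{sec:complexity}

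We now allow any representation of the numbers and ask only for the outcome of a threshold test.
Sect.~\ref{sec:results} states the results and the lemmas behind them, and Sect.~\ref{sec:proofs} contains the proofs.

\subsection{Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Given an MRM $\M$ as in Sect.~\ref{sec:background}, a schedule $\sigma$, a word $\pi\in s_0K^*G$ and a rational $\lambda$, deciding each of
\[
 \textup{(P)}\ \ \P_\sigma(\pi)>\lambda,\qquad
 \textup{(E)}\ \ \P_\sigma(\pi)R_\sigma(\pi)>\lambda,\qquad
 \textup{(R)}\ \ R_\sigma(\pi)>\lambda
\]
is \PosSLP-complete.
Deciding whether some $\pi\in s_0K^*G$ satisfies \textup{(P)} is \PosSLP-hard, and can be done in polynomial time with a $\PosSLP$ oracle.
Hardness holds even if all sets of $\sigma$ are pairs, all rewards of $\M$ are $0$ or $1$, and $\pi$ has two transitions.
\end{theorem}
Test~(P) asks whether $\pi$ is a counterexample to a probability bound.
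For non-negative rewards, (E) asks the same for a bound on the expected reward.
Test~(R) concerns the normalised rewards that path abstraction stores.
The existential problem is the stopping test of the refinement loop in~\cite[Sect.~4]{HM25}.
For probabilities and non-negative rewards, only near-ties are difficult:

\begin{proposition}
\label{prop:approx}
Given $\M$, $\sigma$ and $\varepsilon\in(0,1)$, all values $\P_\sigma(st)$ can be computed up to relative error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, as floating-point numbers with exponents written in binary.
If all rewards are non-negative, the same holds for the values $R_\sigma(st)$.
\end{proposition}
The upper bounds rest on the following lemma.
It uses the subtraction-free form of elimination due to Grassmann, Taksar and Heyman~\cite{GTH85}.

\begin{lemma}
\label{lem:circuit}
For non-negative rewards, one can determine in polynomial time which of the values $\P_\sigma(st)$ and $W_\sigma(st)$ are non-zero, and construct a circuit over $+$, $\times$ and $/$ that computes them from the non-zero values of $\P$ and $W$.
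\end{lemma}

For hardness, we apply pairs from the core $C$ to $\M^N$.
From now on, $n=|C|=4N$ and $N\geqslant3$.
No core state is removed by such pairs, no core state has a self-loop, and the core is left only through $z$, never to be re-entered.
The model is thus described by its \emph{core matrix} $T$, where $T(u,v)$ is the current probability of $uv$ for $u,v\in C$.

\begin{definition}
A \textbf{wiring} $E$ is a list of distinct pairs from $C$ that form a triangle-free graph.
The schedule $\sigma_E$ makes two passes through all pairs from $C$ that are not in $E$, in any order, and then goes through $E$.
For a $C\times C$ matrix $B$, let
\[
 E[B](u,v)=\sum_h B(u,h)B(h,v),
\]
where $h$ ranges over the states for which $\set{u,h}$ and $\set{h,v}$ both occur in $E$, the first strictly before the second.
\end{definition}
Up to third-order terms, $\sigma_E$ performs this selective squaring.

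\begin{lemma}
\label{lem:square}
Let the core matrix $T$ have row sums at most $\tau$, and let $T'$ be the core matrix after $\sigma_E$.
Then $0\leqslant T'(u,v)-E[T](u,v)\leqslant\tau^3$ for all $u,v\in C$.
\end{lemma}
Let $B_0(u,v)=1$ if $u\in V_\gamma$ and $v\in V_{\gamma+\alpha_0}$ for some $\gamma$, and $B_0(u,v)=0$ otherwise.
Wirings $E_1,\ldots,E_d$ define integer matrices $B_j=E_j[B_{j-1}]$.
The stages of Sect.~\ref{sec:growth} make $T$ so small that the third-order terms stay negligible through all $d$ wirings.

\begin{lemma}
\label{lem:scale}
Given wirings $E_1,\ldots,E_d$, one can construct, in time polynomial in $n$ and $d$, a schedule of pairs from $C$ with the following property.
After it, the core matrix $T$ of $\M^N$ has row sums at most $n^{-2}$, and for some $\eta>0$,
\[
 |T(u,v)-\eta B_d(u,v)|\leqslant\eta/n^2\qquad\text{for all }u,v\in C.
\]
\end{lemma}
Finally, wirings can run any program.
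Fix two states $u^+,u^-\in V_0$.

\begin{lemma}
\label{lem:program}
Given a straight-line program of length $\ell$, one can construct in polynomial time $d=O(\ell)$ wirings, for an $N=O(\ell^2)$ that depends only on $\ell$, and distinct states $q^+,q^-\in C\setminus\set{u^+,u^-}$ such that the following holds.
All entries of $B_d$ other than $b^+=B_d(u^+,q^+)$ and $b^-=B_d(u^-,q^-)$ are zero, and $b^+-b^-=\kappa a_\ell$ for a positive integer $\kappa$.
\end{lemma}

\subsection{Proofs}
\label{sec:proofs}

We prove the four lemmas in order, and then derive Proposition~\ref{prop:approx} and Theorem~\ref{thm:main}.

\begin{proof}[of Lemma~\ref{lem:circuit}]
To abstract over $A$, treat each $a\in A$ in turn.
Let $D=\sum_{t\neq a}\P(at)$, which equals $1-\P(aa)$ and is positive because $G$ is reachable.
First replace $\P(at)$ and $W(at)$, for all $t\neq a$, by
\[
 \P(at)/D\qquad\text{and}\qquad W(at)/D+W(aa)\P(at)/D^2,
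\]
and erase $aa$.
Then, for each $b\in A\setminus\set{a}$, use the new row of $a$ to replace $\P(bt)$ and $W(bt)$, for all $t\neq a$, by
\[
 \P(bt)+\P(ba)\P(at)\qquad\text{and}\qquad W(bt)+W(ba)\P(at)+\P(ba)W(at),
\]
and erase $ba$.
The first update sums over the repetitions of the loop $aa$, and the second joins $ba$ with the step after it.
Both only regroup paths, so they preserve the sums of $\P(y)$ and of $\P(y)R(y)$ over $y\in sA^*t$, for $s\in A$ and $t\notin A$.

Once $a$ has been treated, no row in $A$ has an entry at $a$, and later updates do not create one.
In the end no transition inside $A$ is left, so the rows of the input states are those of the abstraction.
This takes $O(|A|^2|S|)$ operations.
No subtraction occurs, so the zero entries can be tracked without evaluating any number.
Repeat this for every set of $\sigma$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:square}]
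Let $\omega=\omega_0\omega_1\cdots$ be the run from $u$.
By Lemma~\ref{lem:runs}, $T'(u,v)$ is the probability that the second surviving letter, say $\omega_i$, equals $v$.
The case $i=1$ is impossible, since $\sigma_E$ contains every pair from $C$.
If $i\geqslant3$, then the first three steps stay in $C$, which has probability at most $\tau^3$.

The case $i=2$ means that $\omega$ begins with a word $uhv$, where $h\in C\setminus\set{u,v}$, that $\sigma_E$ reduces to $uv$.
If $u=v$, then the word is unchanged until $\set{u,h}$ reduces it to $u$, so it does not contribute.
If $u\neq v$, then the word is unchanged until one of $\set{u,h}$ and $\set{h,v}$ occurs, which deletes $h$ or $v$, respectively.
So the result is $uv$ exactly if $\set{u,h}$ occurs first and $\set{u,v}$ does not occur after that.

If $\set{u,h}\notin E$, this fails: $\set{u,h}$ occurs in the first pass, and $\set{u,v}$ occurs in the second pass or in $E$.
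If $\set{u,h}\in E$, then it occurs first exactly if $\set{h,v}$ comes after it in $E$.
In that case $\set{u,v}\notin E$, as $E$ is triangle-free.
Thus the case $i=2$ contributes exactly $E[T](u,v)$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:scale}]
Let $k$ be the least multiple of $3$ with $\delta:=3^{-F_k}\leqslant n^{-6\cdot2^d}$.
Then $k=O(d+\log\log n)$.
The schedule consists of $k$ stages, followed by $\sigma_{E_1},\ldots,\sigma_{E_d}$.

\emph{The stages can be carried out with pairs.}
Replace each of their sets $A$ by one round for every $a\in A$, which applies $\set{a,b}$ for all $b\in A\setminus\set{a}$.
After this round, no state of $A$ has a transition to $a$.
Later pairs from $A$ do not create one, since they only combine rows of $A$.
After all rounds, $A$ has no inner transitions and consists of input states, so abstracting over $A$ changes nothing.
By monotonic absorption, the rounds therefore have the same effect as $A$.

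\emph{The errors stay small.}
Let $T_j$ be the core matrix after the stages and $j$ wirings.
Put
\[
 m_j=n^{2^j},\qquad \eta_j=(x_k/N)^{2^j},\qquad \delta_j=m_j^4\delta .
\]
For $j\leqslant d$, we have $\eta_j\leqslant\delta\leqslant\delta_j\leqslant n^{-2}$, and by induction the entries of $B_j$ are at most $m_j/n$.
We claim that $|T_j-\eta_jB_j|\leqslant\delta_j\eta_j$ in every entry.
For $j=0$, this follows from Lemma~\ref{lem:stages}.
If it holds for $j<d$, then $T_j$ has row sums at most $2m_j\eta_j$, and in every entry
\begin{subequations}
\begin{align}
 |T_{j+1}-\eta_{j+1}B_{j+1}|
 &\leqslant n\big(2\delta_jm_j/n+\delta_j^2\big)\eta_j^2+(2m_j\eta_j)^3\label{eq:err1}\\
 &\leqslant(3m_j+8m_j^3)\,\delta_j\eta_{j+1}\label{eq:err2}\\
 &\leqslant m_j^4\delta_j\eta_{j+1}=\delta_{j+1}\eta_{j+1}.\label{eq:err3}
\end{align}
\end{subequations}
Here~\eqref{eq:err1} combines Lemma~\ref{lem:square} with the errors in at most $n$ products, \eqref{eq:err2} uses $\eta_j\leqslant\delta_j\leqslant1$ and $n\leqslant m_j$, and~\eqref{eq:err3} uses $m_j\geqslant12$.
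Now take $\eta=\eta_d$.
The row sums of $T_d$ are at most $2m_d\delta\leqslant n^{-2}$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:program}]
A wiring overwrites the whole matrix, so it must also reproduce the constant entries that later wirings need.
We arrange this first, and then build arithmetic on top of it.
Write $B$ for the current matrix.
We maintain a set of \emph{live} states, some of which are \emph{fresh}, such that $B(u,v)=1$ whenever $u\neq v$ are live and at least one of them is fresh.

\emph{Constants.}
Let $L\subseteq C$, and let $f,f'\notin L$ be two states whose entries to and from all states of $L$ equal $1$.
The \emph{background} for $L$ lists the pairs $\set{f,u}$, $u\in L$, in some order of $L$, and then the pairs $\set{f',u}$ in the reverse order.
For distinct $u,v\in L$, exactly one of the two orders has $u$ before $v$.
So the background contributes exactly $1$ to the new entry $(u,v)$.
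The first wiring is the background for $V_0$ with $f,f'\in V_{\alpha_0}$.
After it, we declare the states of $V_0$ live and fresh.

\emph{Moves.}
A \emph{move} is given by a set $H$ of live states, called hubs, and for each $h\in H$ two disjoint sets $I(h)$ and $O(h)$ of live states outside $H$.
Take two fresh states $f,f'$ that are not otherwise involved.
The new set $L$ of live states is the old one without $H$, $f$ and $f'$.
The wiring begins with the background for $L$.
For each hub $h$, it then lists the pairs $\set{u,h}$ with $u\in I(h)$, followed by the pairs $\set{h,v}$ with $v\in O(h)$.
This graph is bipartite, hence triangle-free.
If distinct $u,v\in L$ lie neither in a common $I(h)$ nor in a common $O(h)$, then their new entry is
\begin{equation}
\label{eq:move}
 1+\sum_{h\in H\colon u\in I(h),\ v\in O(h)}B(u,h)B(h,v).
\end{equation}
In particular, fresh states of $L$ that occur in none of these sets stay fresh.
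We never use $u^+$ and $u^-$ in a move.

\emph{Registers.}
A \emph{register} is an ordered pair $(p,q)$ of distinct live states, and its \emph{content} is $1+B(p,q)$.
Different registers share no state.
Given registers $(p_i,q_i)$ with contents $X_i$, each of the following operations replaces them in two moves.
All entries are read off from~\eqref{eq:move}.
\begin{itemize}
\item \emph{Sums.}
Given index sets $J_1,\ldots,J_m$, take new fresh states $p'_j$ and $q'_j$ for $j\leqslant m$.
The first move has the hubs $p_i$, with $I(p_i)=\set{p'_1,\ldots,p'_m}$ and $O(p_i)=\set{q_i}$.
It gives $B(p'_j,q_i)=X_i$ and keeps the $q'_j$ fresh.
The second move has the hubs $q_i$, with $I(q_i)=\set{p'_j\colon i\in J_j}$ and $O(q_i)=\set{q'_1,\ldots,q'_m}$.
Now $(p'_j,q'_j)$ has content $2+\sum_{i\in J_j}X_i$.
\item \emph{Products.}
Given $2m$ registers, take new fresh states $w_1,\ldots,w_m$.
The first move has the hubs $q_{2j-1}$, with $I=\set{p_{2j-1}}$ and $O=\set{w_j}$, and the hubs $p_{2j}$, with $I=\set{w_j}$ and $O=\set{q_{2j}}$.
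It gives $B(p_{2j-1},w_j)=X_{2j-1}$ and $B(w_j,q_{2j})=X_{2j}$.
The second move has the hubs $w_j$, with $I=\set{p_{2j-1}}$ and $O=\set{q_{2j}}$.
Now $(p_{2j-1},q_{2j})$ has content $2+X_{2j-1}X_{2j}$.
\end{itemize}

\emph{Running the program.}
After $j$ instructions, we hold contents $X_i^+$ and $X_i^-$ with $X_i^+-X_i^-=\kappa a_i$ for all $i\leqslant j$ and a common positive integer $\kappa$.
To begin, two fresh states form a register of content $2$.
A sum operation with $J_1=\set{1}$ and $J_2=\varnothing$ yields the contents $4$ and $2$, which represent $a_0$ with $\kappa=2$.

Since $a_0=1$, each of $a_0,\ldots,a_{j+1}$ is a signed sum of at most two products $a_ha_i$ with $h,i\leqslant j$.
For each product,
\begin{equation}
\label{eq:rails}
 \kappa^2a_ha_i=X_h^+X_i^++X_h^-X_i^--X_h^+X_i^--X_h^-X_i^+.
\end{equation}
A sum operation with singleton sets makes a separate copy of each factor of each monomial.
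It adds $2$ to every content, which preserves~\eqref{eq:rails}.
A product operation then forms the monomials.
Another sum operation collects, for each value, its positive monomials in one register and its negative monomials in another.
There are equally many of both, so the added constants cancel in the difference.
This establishes the invariant for $j+1$ with $\kappa^2$ in place of $\kappa$.
An instruction takes six moves and $O(\ell)$ fresh states, so $N=O(\ell^2)$ suffices.

At the end, let $(p^+,q^+)$ and $(p^-,q^-)$ be the registers for $a_\ell$.
The last wiring is $\set{u^+,p^+},\set{p^+,q^+},\set{u^-,p^-},\set{p^-,q^-}$.
As $u^+$ and $u^-$ are fresh, it gives $b^\pm=X_\ell^\pm-1$, and all other entries become zero.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:approx}]
Probabilities do not depend on rewards, so we may assume that rewards are non-negative.
Extend the circuit of Lemma~\ref{lem:circuit} by the quotients $W_\sigma(st)/\P_\sigma(st)$, and let it have $m$ gates.
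Evaluate it with $b$-bit mantissas, so that rounding changes the logarithm of a value by at most $2^{2-b}$.
All values are positive.
If the logarithms of two operands have error at most $\theta$, then the logarithm of the rounded result has error at most $2\theta+2^{2-b}$.
The final error is thus at most $2^{m+3-b}$, and $b=m+\log_2(1/\varepsilon)+O(1)$ suffices.
Each gate lengthens the exponents by $O(1)$ bits, so they have polynomial length.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Upper bounds.}
The values $W_\sigma(st)$ are linear in the rewards, so we can apply Lemma~\ref{lem:circuit} to the positive and negative parts of the rewards separately.
The case $\P_\sigma(\pi)=0$ is recognised from the zero entries.
Otherwise, each test asks for the sign of a polynomial-size circuit over $+$, $-$, $\times$ and $/$ with rational inputs.
Keeping a numerator and a denominator for each gate, and multiplying the two at the output, gives an instance of \PosSLP.
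A most probable path to $G$ is found by a shortest-path algorithm~\cite{HKD09} with polynomially many multiplications and comparisons.
We keep its numbers as circuits and let the oracle make the comparisons.

\emph{Hardness.}
Take a straight-line program.
By appending the computation of $2a_\ell-1$, we may assume that its output is non-zero.
Let $\M$ be $\M^N$, with $N$ from Lemma~\ref{lem:program} and with reward $1$ on $s_0u^+$ and $s_0u^-$.
Let $\pi=s_0zg$.
The schedule begins with that of Lemma~\ref{lem:scale} for the wirings of Lemma~\ref{lem:program}.
This leaves the row of $s_0$ unchanged and all other rewards zero.
Let $T$ be the resulting core matrix, and let $e(c)=1-\sum_vT(c,v)>0$ be the probability of $cz$.
The schedule ends with
\[
 \set{s_0,u^+},\quad\set{s_0,z},\quad\set{s_0,q^+},\quad\set{s_0,u^-}.
\]
A step $\set{s_0,c}$ erases the entry at $c$ in the row of $s_0$ and distributes it according to the probabilities in the row of $c$.
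It acts in this way on both $\P$ and $W$, and it changes no other remaining row.
The state $z$ is not removed, as it has predecessors in $C$.

Let $\varphi(c)$ be the fraction of the initial entry at $c$ that ends up at $z$.
The second step passes everything that is then at $z$ on to $g$.
Therefore
\begin{align*}
 \varphi(u^-)&=e(u^-),\\
 \varphi(q^+)&=e(q^+)+T(q^+,u^-)\,\varphi(u^-),\\
 \varphi(u^+)&=T(u^+,q^+)\,\varphi(q^+)+T(u^+,u^-)\,\varphi(u^-),
\end{align*}
and $\varphi$ vanishes on the rest of $C$.
With $\xi=\eta/n^2$, Lemmas~\ref{lem:scale} and~\ref{lem:program} give
\[
 |\varphi(u^-)-1+\eta b^-|\leqslant n\xi,\quad
 |\varphi(q^+)-1|\leqslant n\xi,\quad
 |\varphi(u^+)-\eta b^+|\leqslant(n+2)\xi .
\]
Put $X=\varphi(u^+)+\varphi(u^-)$ and $Y=\varphi(q^+)$.
Then
\[
 \P_\sigma(\pi)=\frac{X+Y}{n},\qquad
 \P_\sigma(\pi)R_\sigma(\pi)=\frac Xn,\qquad
 R_\sigma(\pi)=\frac{X}{X+Y}.
\]
Each of $X+Y-2$, $X-1$ and $X-Y$ differs from $\eta(b^+-b^-)$ by at most $(3n+2)\xi<\eta$.
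As $b^+-b^-=\kappa a_\ell$ is a non-zero integer, all three have the sign of $a_\ell$.
Hence (P), (E) and (R), with the thresholds $2/n$, $1/n$ and $1/2$ respectively, are each equivalent to $a_\ell>0$.

For the existential problem, note that $\P_\sigma(s_0g)=e(u^+)/n\leqslant1/n$.
For $c\in C$, we have $\P_\sigma(s_0c)\leqslant1/n+3/n^2<2/n$, since three of the last four steps add at most $n^{-2}$ to this entry and the other adds nothing.
So $\pi$ is the only path whose probability can exceed $2/n$.
\qed
\end{proof}

\section{Conclusion and Future Work}

Monotonic absorption makes the final result of path abstraction independent of the chosen sets, but the cost of exact intermediate results depends on them strongly.
Nested or disjoint sets can be handled in polynomial time.
Overlapping pairs already lead to exponentially long fractions and to \PosSLP-complete counterexample tests.
An implementation that admits arbitrary sets can use floating-point arithmetic with the precision of Proposition~\ref{prop:approx}, but it cannot settle every near-tie in polynomial time unless $\PosSLP$ is in~P.

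Several questions remain open.
Our reduction encodes the program in the schedule, so it does not show hardness for a fixed heuristic such as round-robin, nor for a fixed number of states.
It would also be useful to characterise the families of sets on which every schedule has polynomial growth.
Remark~\ref{rem:laminar} gives a sufficient condition, and the pairs among four states in $\M^1$ give a family that fails.

\begin{thebibliography}{99}

\bibitem{AJWKB10}
\'{A}brah\'{a}m, E., Jansen, N., Wimmer, R., Katoen, J.P., Becker, B.:
DTMC model checking by SCC reduction. In: QEST (2010)

\bibitem{ABKM09}
Allender, E., B\"urgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.:
On the complexity of numerical analysis. SIAM J. Comput. \textbf{38}(5), 1987--2006 (2009)

\bibitem{AC26}
Asadi, A., Chatterjee, K.:
The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447 (2026)

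\bibitem{Edm67}
Edmonds, J.:
Systems of distinct representatives and linear algebra. J. Res. Nat. Bur. Standards \textbf{71B}, 241--245 (1967)

\bibitem{EY09}
Etessami, K., Yannakakis, M.:
Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. J. ACM \textbf{56}(1), 1:1--1:66 (2009)

\bibitem{FH97}
Fang, X.G., Havas, G.:
On the worst-case complexity of integer Gaussian elimination. In: ISSAC (1997)

\bibitem{GTH85}
Grassmann, W.K., Taksar, M.I., Heyman, D.P.:
Regenerative analysis and steady state distributions for Markov chains. Oper. Res. \textbf{33}(5), 1107--1116 (1985)

\bibitem{HK15}
Haase, C., Kiefer, S.:
The odds of staying on budget. In: ICALP (2015). arXiv:1409.8228

\bibitem{HKD09}
Han, T., Katoen, J.P., Damman, B.:
Counterexample generation in probabilistic model checking. IEEE Trans. Software Eng. \textbf{35}(2), 241--257 (2009)

\bibitem{HM25}
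Hartmanns, A., Modderman, R.:
DTMC model checking by path abstraction revisited (extended version). arXiv:2509.02393 (2025)

\bibitem{HM26a}
Hartmanns, A., Modderman, R.:
Path abstraction for Markov reward models. arXiv:2608.25139 (2026)

\bibitem{HM26b}
Hartmanns, A., Modderman, R.:
Path abstraction for Markov reward models: an Isabelle formalisation in a free monoid view. arXiv:2611.22523 (2026)

\bibitem{LR93}
Latouche, G., Ramaswami, V.:
A logarithmic reduction algorithm for quasi-birth-death processes. J. Appl. Probab. \textbf{30}(3), 650--674 (1993)

\bibitem{MS21}
Miltzow, T., Schmiermann, R.F.:
On classifying continuous constraint satisfaction problems. In: FOCS (2021)

\bibitem{Wil62}
Wilkinson, J.H.:
Note on the quadratic convergence of the cyclic Jacobi process. Numer. Math. \textbf{4}, 296--300 (1962)

\end{thebibliography}

\end{document}
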